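# On the divergence and optimal accuracy of the large width expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of finite width $n$ are commonly studied by expanding around infinite width in powers of $1/n$. We determine how much accuracy this expansion can deliver for networks trained by gradient descent. For a class of analytic activations that includes tanh, sigmoid, softplus and GELU, we prove that every correlation function has an expansion whose remainder at order $K$ is at most $A^{K+1}(2K)!\,n^{-K}$. The bound holds at any depth, for any data, and uniformly in time for stable training. Truncating at order $K\propto\sqrt n$ therefore gives an error $e^{-c\sqrt n}$. We also prove that the factor $(2K)!$ is optimal. For tanh networks of any depth, the expansion of the mean prediction on a training example generically has zero radius of convergence, already after one gradient step. The divergence comes from the family of correlation functions in which Aitken and Gur-Ari observed a difference between analytic and piecewise-linear activations.

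## 1 Introduction

Wide networks are tractable because their training becomes linear at infinite width [14, 15]. Networks of practical width are not linear, and the standard way to reach them is perturbation theory in $1/n$ [8, 13, 19]. This raises the question of whether the perturbation series can actually recover the network at a given width.

Dyer and Gur-Ari [8] organized the series in terms of *correlation functions*. Let $f_\theta(x)$ be the network output. An *observable* is a product of parameter derivatives of $f$ whose indices are summed in pairs,
$$F(\theta)=\sum_{\rm indices}\partial^{k_1}f_\theta(x_{\alpha_1})\cdots\partial^{k_m}f_\theta(x_{\alpha_m}),$$
and a correlation function is its mean over Gaussian initializations. Examples include the moments of the output and of the Neural Tangent Kernel (NTK), and the *star functions*
$$C_{j+1,j}(x):=\sum_{\mu_1,\dots,\mu_j}\mathbb E\left[\partial_{\mu_1}\!\cdots\partial_{\mu_j}f(x)\;\partial_{\mu_1}f(x)\cdots\partial_{\mu_j}f(x)\right].\tag{1}$$

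A bound on the leading power of $n$ in a correlation function was conjectured in [8], and Aitken and Gur-Ari [1] proved it for polynomial activations. In that case the series in $1/n$ terminates, both at initialization and after finitely many gradient steps. For tanh, they suggested truncating the Taylor series of the activation, which leaves the behavior of the full series open. We study that behavior here.

**Review of the setting.** Fix inputs $x_1,\dots,x_P$ with labels $y_1,\dots,y_P$, and write $f_\alpha(\theta)=f_\theta(x_\alpha)$. We train a fully-connected network on the squared loss,
$$\theta_{t+1}=\theta_t-\sum_\alpha\eta_{t,\alpha}\,(f_\alpha(\theta_t)-y_\alpha)\,\nabla f_\alpha(\theta_t).\tag{2}$$
The *schedule* is the sequence of diagonal matrices $\eta_t=\mathrm{diag}(\eta_{t,\alpha})$. Test inputs, and inputs outside the current minibatch, have $\eta_{t,\alpha}=0$. We denote by $\Theta$ and $\Sigma^{L+1}$ the infinite-width NTK and output covariance on the $P$ inputs.

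**Definition 1.** An activation $\phi:\mathbb R\to\mathbb R$ is *admissible* if it extends holomorphically to a strip around the real axis on which $\phi'$ is bounded. A schedule is *$M$-stable* if
$$\sum_{t\ge i}\|\eta_tE_{t,i}\|\le M\quad\text{for all }i\ge0,\qquad E_{t,i}:=(I-\Theta\eta_{t-1})\cdots(I-\Theta\eta_i),\quad E_{i,i}:=I.$$

Tanh, sigmoid, erf, softplus, GELU and SiLU are admissible. Stability is a condition on the infinite-width model only. Every schedule with finitely many steps is stable. So is full-batch descent run forever, if $\Theta$ is positive definite on the training set and $0<\eta<2/\lambda_{\max}$. For $\eta\le1/\lambda_{\max}$ one can take $M=1/\lambda_{\min}$.

The correlation function at time $t$ is
$$C(n,t):=\mathbb E\left[F(\theta_t)\,\chi(\|\theta_t\|/n^2)\right],$$
where $0\le\chi\le1$ is continuous, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. The cutoff discards the rare runs in which gradient descent blows up. We will see that it is active with probability $O(e^{-c\sqrt n})$, and that it can be dropped when the number of steps is fixed.

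**Our contribution.** Our first result controls all orders of the expansion at once.

**Theorem 1.** *Fix an admissible activation, the depth, the data, an observable $F$, and $M\ge1$. There are constants $A,k_0,n_0$ such that, for every $M$-stable schedule and every $t$, there are numbers $c_k(t)$ with*
$$\Big|C(n,t)-\sum_{k=-k_0}^{K-1}\frac{c_k(t)}{n^k}\Big|\le\frac{A^{K+1}(2K)!}{n^K}\qquad\text{for all }K\ge0,\ n\ge n_0.\tag{3}$$
*In particular, truncation at $K=\lfloor\sqrt{n/A}/(2e)\rfloor$ has error $O(e^{-c\sqrt n})$ for some $c>0$, uniformly in $t$. The same holds for gradient flow, uniformly in time, if $\Theta$ is positive definite on the training set.*

Our $k_0$ is crude: the first non-zero coefficient is the subject of the conjecture of [8], while we are concerned with $k\to\infty$. The bound gives $|c_k|\le A^{k+1}(2k)!$. Our second result shows that this growth really occurs.

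**Theorem 2.** *Let $\phi=\tanh$, let the depth be arbitrary, and suppose $\Sigma^{L+1}$ is positive definite. Train for $T\ge1$ steps with $\eta_t=\eta\Pi_t$, where $\Pi_t$ is the coordinate projection onto the $t$-th minibatch. Suppose the basis vector $e_\alpha$ is in the range of*
$$B:=\Pi_{T-1}\Theta\Pi_{T-2}\cdots\Theta\Pi_0,$$
*and let $c_k$ be the coefficients of the mean prediction $\mathbb E f_\alpha(\theta_T)$.*

*(a) For almost every $(\eta,y)$ we have $\limsup_k(|c_k|/k!)^{1/k}>0$. The series therefore diverges at every width.*

*(b) Suppose the last minibatch is $\{\alpha\}$ and $By\ne0$. Then $\limsup_k(|c_k|/(2k)!)^{1/k}>0$ for almost every $\eta$. Moreover, for each interval $\mathcal I$ of positive length there is $b>0$ such that $\sup_{\eta\in\mathcal I}|c_k|\ge b^k(2k)!$ for all large $k$.*

Linearly independent inputs give a positive definite $\Sigma^{L+1}$. Since $\Theta\succeq\Sigma^{L+1}$, the range condition then holds for every training example in full-batch descent.

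Part (b) also shows that the accuracy in Theorem 1 is optimal up to the value of $c$. We have $b^K(2K)!\,n^{-K}\ge e^{-\sqrt{n/b}}$. Hence, for every large $K$ and every $n$, the truncations at $K$ and $K+1$ cannot both have uniform error below $\frac12e^{-\sqrt{n/b}}$ on $\mathcal I$.

**Related work.** Finite-width corrections to training were derived in [8, 19], and Guillen, Misof and Gerken [11] gave Feynman rules valid at all orders. Huang and Yau [13] and Bai et al. [2] proved error bounds for truncated dynamics of any fixed order. At initialization, Hanin [12] developed the expansion of cumulants, and [6, 17] give higher-order approximations of the output law. Mosig García [16] proved the rate $n^{-1/2}$, up to a logarithm, for finitely many steps in general architectures. These works hold the order fixed as $n$ grows. To our knowledge, neither the growth of the coefficients nor an accuracy beyond all powers of $n$ was known for trained networks.

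We borrow three techniques. Using Markov's polynomial inequality in the variable $1/n$ is the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [7]. Infinite-width limits of fixed order are computed with tensor programs [10, 20]. Our treatment of factorially growing series follows Bender [3] and Borinsky [4]. The link between divergent series and non-perturbative effects goes back to Dyson [9].

## 2 Theoretical results

This section derives both theorems from four lemmas, which are proved in the Appendix. An example first explains the origin of the factor $(2k)!$.

**Notation.** Put $\varepsilon=n^{-1/2}$. The network has $L$ hidden layers,
$$z^1=d^{-1/2}Ux,\qquad h^\ell=\phi(z^\ell),\qquad z^{\ell+1}=\varepsilon W^\ell h^\ell\quad(1\le\ell<L),\qquad f=\varepsilon V^Th^L.$$
The entries of $U\in\mathbb R^{n\times d}$, $W^\ell\in\mathbb R^{n\times n}$ and $V\in\mathbb R^n$ are initially independent standard Gaussians. Let $\Sigma^1_{\alpha\beta}=x_\alpha^Tx_\beta/d$. For $z\sim\mathcal N(0,\Sigma^\ell)$, set $\Sigma^{\ell+1}=\mathbb E\,\phi(z)\phi(z)^T$ and $\dot\Sigma^\ell=\mathbb E\,\phi'(z)\phi'(z)^T$. With $\odot$ the entrywise product,
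$$\Theta=\Sigma^{L+1}+\sum_{\ell=1}^{L}\Sigma^\ell\odot\dot\Sigma^\ell\odot\cdots\odot\dot\Sigma^L.$$

We narrow the strip in Definition 1 so that each derivative of $\phi$ is bounded on it. Transposes never include complex conjugation, and $[u^k]X$ is the coefficient of $u^k$ in $X$. In the proof of Theorem 1 and its lemmas, constants depend only on $\phi$, $L$, the data, $F$ and $M$.

### 2.1 Examples

**One gradient step.** Take $L=d=1$ and the single input $x=1$, with initial residual $r$. After one step the output is
$$\varepsilon\sum_i\big(V_i+s\phi(U_i)\big)\,\phi\big(U_i+sV_i\phi'(U_i)\big),\qquad s=-\varepsilon\eta r.$$
For polynomial $\phi$, its expansion in $s$ is finite. In general, the term of order $s^{2k+1}$ contains
$$-\frac{\eta^{2k+1}}{n^k}\;r^{2k+1}\cdot\frac1n\sum_iV_i^{2k+2}\,\frac{\phi^{(2k+1)}(U_i)}{(2k+1)!}\,\phi'(U_i)^{2k+1}.$$

**Intuition.** The moments of $r$ and of $V_i$ each contribute about $k!$. The poles of tanh suggest that the remaining factor is only exponentially small, giving $(k!)^2\approx(2k)!$ overall. Equivalently, a neuron moves by an amount of order one when $r$ and $V_i$ are both of size $n^{1/4}$. This has probability about $e^{-c\sqrt n}$. To turn this heuristic into a proof, we must show that depth and long training produce nothing worse, and that the large terms do not cancel.

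### 2.2 Main result

We approximate the trained network by expressions whose means are polynomials in $1/n$, as they are in [1]. To do so we keep $\phi$ intact and expand in an auxiliary parameter $\lambda$, which switches on the kernel fluctuations and the training.

**The deformed network.** Factor $\Sigma^{\ell+1}=Q_\ell^TQ_\ell$, where $Q_\ell\in\mathbb R^{p_\ell\times P}$ has full row rank and pseudo-inverse $Q_\ell^+$. Take independent standard Gaussian arrays $U$, $V$, $\Xi^\ell\in\mathbb R^{n\times p_\ell}$ and $G^\ell\in\mathbb R^{n\times n}$. Let $Z^1$ have columns $d^{-1/2}Ux_\alpha$. For $\ell<L$, suppressing the index $\ell$ on $Y,S,\Xi,G$, define
$$\begin{aligned}
Y&=\phi(Z^\ell)Q_\ell^+,& S&=I+\lambda(\varepsilon^2Y^TY-I),\\
Z^{\ell+1}&=\Xi S^{1/2}Q_\ell,&\quad\mathcal W^\ell&=\varepsilon^2\Xi S^{-1/2}Y^T+\varepsilon G(I-\varepsilon^2YS^{-1}Y^T).
\end{aligned}\tag{4}$$
Powers of $S$ are the principal ones, given by the binomial series near $I$.

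At $\lambda=1$ this samples the usual initialization, by the Gaussian conditioning used for example in [5, 20]. To see this, note that a vector in $\ker\Sigma^{\ell+1}$ is orthogonal to $\phi(z)$ throughout the support of $\mathcal N(0,\Sigma^\ell)$. The rows of $Z^\ell$ lie in that support, so $\phi(Z^\ell)=YQ_\ell$. If $S$ is invertible, $O=\varepsilon YS^{-1/2}$ has orthonormal columns. Then
$$W^\ell:=\mathcal W^\ell/\varepsilon=\Xi O^T+G(I-OO^T)$$
is standard Gaussian given the lower layers, and $\varepsilon W^\ell\phi(Z^\ell)=Z^{\ell+1}$. If some $S$ is singular, we put $W^\ell=G^\ell$ from that layer on.

For a complex displacement $\Delta=(\Delta U,\Delta W^\ell,\Delta V)$, define
$$\begin{aligned}
z^1_\alpha&=Z^1_\alpha+d^{-1/2}\Delta U x_\alpha,\\
z^{\ell+1}_\alpha&=Z^{\ell+1}_\alpha+\mathcal W^\ell\big(\phi(z^\ell_\alpha)-\phi(Z^\ell_\alpha)\big)+\varepsilon\Delta W^\ell\phi(z^\ell_\alpha),\\
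f_\alpha(\lambda;\Delta)&=\varepsilon(V+\Delta V)^T\phi(z^L_\alpha).
\end{aligned}\tag{5}$$
Let $J(\lambda;\Delta)$ have columns $\nabla_\Delta f_\alpha$, and let $F(\lambda;\Delta)$ be the observable built from (5). The deformed training starts from $\Delta_0=0$ and $r_0=\lambda(f(\lambda;0)-y)$, and follows
$$\begin{aligned}
\Delta_{t+1}&=\Delta_t-J(\lambda;\Delta_t)\eta_tr_t,\\
r_{t+1}&=(I-\Theta\eta_t)r_t+\lambda\zeta_t,\qquad\zeta_t:=f(\lambda;\Delta_{t+1})-f(\lambda;\Delta_t)+\Theta\eta_tr_t.
\end{aligned}\tag{6}$$
At $\lambda=1$, $r_t$ is the residual and (6) reduces to (2). We expand
$$\Phi(\lambda):=F(\lambda;\Delta_t)=\sum_{j\ge0}\Phi_j\lambda^j.$$

**Lemma 1.** *The mean $\mathbb E\Phi_j$ is a Laurent polynomial in $1/n$ whose highest power is $O(j+1)$, uniformly in $t$ and the schedule. Its coefficients are polynomials in the learning rates and labels.*

**Lemma 2.** *There are $\delta\in(0,1)$ and integers $k_0,n_0$ with the following property. For $n\ge n_0$ and $q_*:=\delta\sqrt n$, there is an event $\Omega$ with $\mathbb P(\Omega^c)\lesssim e^{-q_*}$ such that, for every complex $M$-stable schedule and every $t$:*

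1. *On $\Omega$, the function $\Phi$ is holomorphic in $|\lambda|<2$ and in the learning rates, and $|\Phi|\le n^{k_0}$. For real schedules, $\Phi(1)=F(\theta_t)$ and $\|\theta_t\|\le n^2$.*
2. *For $j\le q_*$, we have $\mathbb E[|\Phi_j|;\Omega^c]\lesssim n^{k_0}e^{-q_*}$.*

Together these say that $\mathbb E\Phi_j$ has low degree and is small at all widths $n\gtrsim j^2$. That is enough to bound its coefficients without counting any diagrams.

*Proof (Theorem 1).* Increase $k_0$ so that $|F(\theta)|\le n^{k_0}$ whenever $\|\theta\|\le2n^2$. Write $\pi_j(1/n)=n^{-k_0}\mathbb E\Phi_j$. Cauchy's estimate gives $|\Phi_j|\le n^{k_0}2^{-j}$ on $\Omega$. Hence, for $j\le q_*$,
$$|\pi_j(1/n)|\lesssim2^{-j},\qquad n^{-k_0}\,\mathbb E[\Phi(1);\Omega]=\sum_{i\le j}\pi_i(1/n)+O(2^{-j}).\tag{7}$$
The second identity also holds with $C(n,t)$ in place of $\mathbb E[\Phi(1);\Omega]$. By the first, $\pi_j(1/n)$ stays bounded as $n\to\infty$. So $\pi_j$ is a polynomial, of degree $d_j\lesssim j+1$.

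Let $m_j=A_1(j+1)^2$, where the integer $A_1\ge\max(n_0,\delta^{-2})$ is large enough that $m_j\ge4d_j^2$. Let $\|\cdot\|$ be the supremum on $[0,1/m_j]$. Every point of this interval is within $m_j^{-2}$ of a point $1/n$ with $n\ge m_j$. Markov's inequality (9) therefore gives
$$\|\pi_j\|\le O(2^{-j})+\frac{2d_j^2}{m_j}\|\pi_j\|,$$
and so $\|\pi_j\|\lesssim2^{-j}$. Apply (9) again, and use $x^{2k}/(2k)!\le e^x$ with $x=(j+1)/4$. For some $A_2\ge A_1$,
$$\frac{\|\pi_j^{(k)}\|}{k!}\lesssim2^{-j}\frac{(4d_j^2m_j)^k}{(2k)!}\lesssim e^{-j/4}\big(A_2(j+1)^2\big)^k.\tag{8}$$
We may thus define $c_{k-k_0}:=\sum_j\pi_j^{(k)}(0)/k!$.

Given $n\ge A_1$, use (7) with the largest $j$ such that $m_j\le n$, and compare it with $\sum_{k<K}c_{k-k_0}n^{-k}$. Put $b_j=e^{-j/4}(A_2(j+1)^2/n)^K$. There are three errors.

- If $m_j\le n$, the Taylor remainder of $\pi_j$ at $1/n$ is $O(b_j)$ by (8).
- If $m_j>n$, then $A_2(j+1)^2/n>1$, so the first $K$ Taylor terms of $\pi_j$ total $O(Kb_j)$.
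- The error in (7) is $O(b_j)$ for the first $j$ with $m_j>n$.

Their sum is
$$\lesssim(K+1)\Big(\frac{A_2}{n}\Big)^K\sum_je^{-j/4}(j+1)^{2K}\le\frac{A_3^{K+1}(2K)!}{n^K}.$$
Replacing $K$ by $K+k_0$ and enlarging the constants gives (3). At the stated truncation order, $(2K)!\le(2K)^{2K}$ bounds the error by $Ae^{-2K}$.

Gradient flow up to any given time is a limit of full-batch schedules sharing one value of $M$. Their correlation functions converge by bounded convergence, and all their coefficients converge along a subsequence by (8). So (3) passes to the limit. ∎

For a fixed number of steps, $|F(\theta_t)|$ is bounded by a power of $n+\|\theta_0\|$. By Cauchy–Schwarz, removing the cutoff then changes $C(n,t)$ by $O(e^{-c\sqrt n})$ and leaves the coefficients unchanged.

### 2.3 Divergence

Assume the setting of Theorem 2. We avoid cancellations by isolating the highest power of $\eta$ in $c_k$. Let $J$ be the matrix of gradients at initialization. For $s\in\mathbb R^P$, let $a_j(s)$ be the large width limit of the degree-$j$ Taylor term of
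$$s\mapsto\varepsilon f_\alpha(\theta_0+\sqrt n\,Js).$$

**Lemma 3.** *These limits exist and are deterministic. For $k\ge0$, $c_k$ is a polynomial in $\eta$ of degree at most $T(2k+1)$, and*
$$\ell_k(y):=[\eta^{T(2k+1)}]c_k=(-1)^T\,\mathbb E\,a_{2k+1}(Br),\qquad r\sim\mathcal N(-y,\Sigma^{L+1}).$$

The value $a_{2k+1}(e_\alpha)$ is the limit of $n^kC_{2k+2,2k+1}(x_\alpha)/(2k+1)!$. The case $k=1$ is the function $C_{4,3}$, which separates analytic from piecewise-linear activations in [1]. We need the opposite end of this family.

**Lemma 4.** *For tanh networks of any depth and $x_\alpha\ne0$, there are $a_*,\Lambda>0$ such that $a_{2k+1}(e_\alpha)\sim a_*(-\Lambda)^kk!$ as $k\to\infty$.*

*Proof (Theorem 2).* In case (b), $Br=\xi e_\alpha$ for a Gaussian $\xi$ with mean $\mu\ne0$ and variance $v>0$. All terms in the binomial expansion of $\mathbb E\xi^{2k+1}$ have the same sign, so $|\mathbb E\xi^{2k+1}|\ge(2k+1)!!\,|\mu|v^k$. Since $(k!)^2\ge4^{-k}(2k)!$, Lemmas 3 and 4 give $|\ell_k|\ge b_0^k(2k)!$ for some $b_0>0$ and all large $k$.

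By Pólya's inequality (10), for any $\tau>0$ the set of real $\eta$ with $|c_k|\le|\ell_k|\tau^{T(2k+1)}$ has measure at most $4\tau$. Taking $4\tau<|\mathcal I|$ proves the claim about intervals. If $(|c_k|/(2k)!)^{1/k}\to0$, then $\eta$ lies in this set for all large $k$. By Fatou's lemma such $\eta$ have measure at most $4\tau$, and $\tau$ is arbitrary.

For (a), choose $\hat y$ with $B\hat y=e_\alpha$. On any line $y=y_0+\xi\hat y$, the function $\ell_k$ is a polynomial in $\xi$ of degree $2k+1$ with leading coefficient $\pm a_{2k+1}(e_\alpha)$. Apply (10) first in $\xi$ and then in $\eta$. Within a square $|\xi|,|\eta|\le R$, the set where
$$|c_k|\le|a_{2k+1}(e_\alpha)|\,\tau^{(T+1)(2k+1)}$$
has area at most $16R\tau$. Lemma 4, Fatou's lemma and Fubini's theorem finish the proof. ∎

## 3 Discussion

The large width expansion describes trained networks far more accurately than any fixed order suggests, but in general it cannot be summed to give the exact answer. About $\sqrt n$ orders are useful, and they achieve an error $e^{-c\sqrt n}$. Polynomial approximations of the activation hide this limit, because each of them gives a terminating series after finitely many steps.

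Several questions remain. We have not tracked how the constants depend on depth or on the size of the data set. Theorem 1 does not cover ReLU or activations of superlinear growth. Theorem 2 concerns finitely many steps, so the optimal rate for gradient flow is open. When the last minibatch has several examples, we only place the growth between $k!$ and $(2k)!$. Finally, we do not know whether a resummation of the series recovers the finite-width network.

# Appendix

## A Review of previous work

Besides Gaussian concentration and Bernstein's inequality, we use three known results.

**Markov's inequality** (see [7]). If $p$ is a polynomial of degree at most $m$ and $\|\cdot\|$ is the supremum on an interval of length $a$, then
$$\frac{\|p^{(k)}\|}{k!}\le\frac{(4m^2/a)^k}{(2k)!}\,\|p\|.\tag{9}$$
Complex coefficients are covered by multiplying by a phase and taking real parts.

**Pólya's inequality** [18]. For a monic polynomial $p$ of degree $m\ge1$,
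$$\big|\{x\in\mathbb R:|p(x)|\le\tau^m\}\big|\le4\tau.\tag{10}$$

**Tensor programs** [10, 20]. Start from standard Gaussian vectors and apply a fixed finite sequence of the following operations:

- multiplication by $\varepsilon W^\ell$ or its transpose;
- coordinatewise smooth functions of earlier vectors and scalars, with all derivatives polynomially bounded;
- averaging over coordinates, which produces a scalar.

Every scalar then converges to a constant in all $L^p$, $p<\infty$ [10]. The limit is found by replacing each vector $v$ by a random variable $\hat v$ and averages by expectations [20, Box 1]. For $w=\varepsilon Wv$ the rule is
$$\hat w=\gamma_v+\sum_{v'}\hat v'\;\mathbb E\,\frac{\partial\hat v}{\partial\gamma'_{v'}}.\tag{11}$$
The $\gamma_v$ form a centered Gaussian family with covariances $\mathbb E\hat v_1\hat v_2$. The $\gamma'_{v'}$ form the corresponding family for the earlier products $\varepsilon W^Tv'$. All these families are independent of each other and of the initial vectors. The rule for $W^T$ is symmetric.

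## B Theoretical results

In the deformed network (5), put $h^\ell=\phi(z^\ell)$. Backpropagation reads
$$b^L=V+\Delta V,\qquad g^\ell=\phi'(z^\ell)\odot b^\ell,\qquad b^\ell=(\mathcal W^\ell+\varepsilon\Delta W^\ell)^Tg^{\ell+1},$$
$$\nabla f_\alpha=\big(\varepsilon d^{-1/2}g^1_\alpha x_\alpha^T,\ \ \varepsilon^2g^{\ell+1}_\alpha(h^\ell_\alpha)^T,\ \ \varepsilon h^L_\alpha\big).\tag{12}$$

### B.1 Proof of Lemma 1

Let $\xi_i$ collect the $i$-th rows of $U$, $V$ and all $\Xi^\ell$. A *graph sum* is a finite product of entries $G^\ell_{ii'}$, Kronecker deltas and factors $\psi(\xi_i)$, with some indices summed from $1$ to $n$. Here each $\psi$ has polynomial growth and does not depend on $n$. The mean of such a product depends only on which indices coincide. Hence a graph sum without free indices has a mean that is a polynomial in $n$.

Treat $\varepsilon$ as a variable independent of $n$. At $\lambda=0$ we have $S=I$, $\Delta_t=0$ and $Z^{\ell+1}=\Xi^\ell Q_\ell$. Expand (4)–(6) around this point. Each coefficient of $\lambda^j$ is a polynomial in $\varepsilon$, the learning rates and the labels, whose coefficients are linear combinations of graph sums.

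**Degree.** Say that a series in $\lambda$ has *excess* $a$ if its $j$-th coefficient has degree at most $(6L+1)j+a$ in $\varepsilon$ for every $j$. A negative degree means that the coefficient vanishes. Excesses add under multiplication. A power series evaluated on a series with excess $0$ and no constant term again has excess $0$. By induction on the layer, $Y$, $Z^\ell$ and the powers of $S$ have excess $0$, and $\mathcal W^\ell$ has excess $3$.

Suppose $\Delta$ has excess $-3L$. By (5), both $z^\ell-Z^\ell$ and $\phi(z^\ell)-\phi(Z^\ell)$ have excess $-3(L-\ell+1)$. Thus each $\phi^{(i)}(z^\ell)$ has excess $0$, $f$ has excess $1$, and $J$ has excess $3L$. Induction in (6) now shows that, for every $t$, the series $r_t$ has excess $-6L$ and $\Delta_t$ has excess $-3L$.

The observable is a fixed index sum of products of $\varepsilon$, $\mathcal W^\ell+\varepsilon\Delta W^\ell$, $V+\Delta V$ and $\phi^{(i)}(z^\ell)$. Its excess is therefore bounded independently of $t$.

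**Parity.** The substitution $(\varepsilon,G^\ell,V,\Delta W^\ell,\Delta V)\mapsto-(\varepsilon,G^\ell,V,\Delta W^\ell,\Delta V)$ leaves (4) and (5) unchanged. It acts orthogonally on $\Delta$, so it preserves (6) and $F$. It also preserves the Gaussian law. Hence $\mathbb E\Phi_j$ is even in $\varepsilon$, and setting $\varepsilon^2=1/n$ proves the lemma. ∎

### B.2 Proof of Lemma 2

We must keep every complex pre-activation inside the strip. Euclidean bounds alone are too weak for this. We instead bound the linear response in the $\ell^4$ norm and the remainder in the $\ell^2$ norm.

Let $1\le q\le n^{2/3}$ and $N=n^{1/4}+\sqrt q$. Call a vector *spread* if $\|v\|_2\lesssim\sqrt n$ and $\|v\|_4\lesssim N$. A bar denotes evaluation at $\lambda=0$, $\Delta=0$. The derivative of $z^\ell_\alpha$ at that point in the direction $\bar Je_\beta$ is $\varepsilon u^\ell_{\alpha\beta}$, where
$$u^1_{\alpha\beta}=\Sigma^1_{\alpha\beta}\bar g^1_\beta,\qquad u^{\ell+1}_{\alpha\beta}=\bar{\mathcal W}^\ell\big(\phi'(\bar z^\ell_\alpha)\odot u^\ell_{\alpha\beta}\big)+\varepsilon^2\big((\bar h^\ell_\alpha)^T\bar h^\ell_\beta\big)\,\bar g^{\ell+1}_\beta.\tag{13}$$

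**The good events.** Let $\Omega_q$ be the event that, with fixed large constants:

- $\|G^\ell\|_{\rm op}\lesssim\sqrt n$, and the columns of $U,V,\Xi^\ell$ and all the vectors $\bar b,\bar g,u$ are spread;
- $\|\varepsilon^2\bar Y^T\bar Y-I\|+\|\bar J^T\bar J-\Theta\|+\varepsilon|\bar f|\lesssim\varepsilon\sqrt q$, for every layer.

These events increase with $q$. We claim that $\mathbb P(\Omega_q^c)\lesssim e^{-q}$. Each estimate in the next three paragraphs fails with probability $O(e^{-q})$.

The bounds on $G^\ell,U,V,\Xi^\ell$ follow from Gaussian concentration. They imply $\|\bar{\mathcal W}^\ell\|_{\rm op}\lesssim1$ and all the required $\ell^2$ bounds. The rows of $\bar Z^\ell$ are independent $\mathcal N(0,\Sigma^\ell)$ vectors. By Bernstein's inequality, the normalized Gram matrices of $\bar h^\ell$ and $\bar Y$ are within $O(\varepsilon\sqrt q)$ of $\Sigma^{\ell+1}$ and $I$. Conditioning on everything except $V$ gives $|\bar f|\lesssim\sqrt q$.

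For the backward pass, write
$$\bar b^\ell_\alpha=\varepsilon G^T\bar g^{\ell+1}_\alpha+\bar Y\big[\varepsilon^2(\Xi-\varepsilon G\bar Y)^T\bar g^{\ell+1}_\alpha\big].$$
The bracket is linear in $V$ with conditional variance $O(1/n)$. So the second term has $\ell^2$ norm $O(\sqrt q)$. The vectors $\bar g^{\ell+1}_\alpha$ are independent of $(G^\ell,\bar Z^\ell)$. Given them, the first term has independent Gaussian rows, independent of $\bar Z^\ell$. Thus $\bar b^\ell$ and $\bar g^\ell$ are spread, and Bernstein's inequality gives
$$\varepsilon^2(\bar g^\ell_\alpha)^T\bar g^\ell_\beta=\dot\Sigma^\ell_{\alpha\beta}\,\varepsilon^2(\bar g^{\ell+1}_\alpha)^T\bar g^{\ell+1}_\beta+O(\varepsilon\sqrt q).$$
At $\ell=L$ the main term is $\dot\Sigma^L_{\alpha\beta}$. With (12), this proves the bound on $\bar J^T\bar J-\Theta$.

It remains to treat the first term of (13). Put $g=\bar g^{\ell+1}_\beta$, $v=\phi'(\bar z^\ell_\alpha)\odot u^\ell_{\alpha\beta}$ and $w=(I-\varepsilon^2\bar Y\bar Y^T)v$. With $\Pi$ the projection onto the span of $g$,
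$$\bar{\mathcal W}^\ell v=\Xi(\varepsilon^2\bar Y^Tv)+\varepsilon\Pi Gw+\varepsilon(I-\Pi)Gw.$$
The first term is spread. The vector $w$ is obtained from $g$ by bounded operators, so $\|w\|_2\lesssim\|g\|_2$ and the second term is a bounded multiple of $g$. Finally, $w$ depends on $G$ only through $G^Tg$. Given $\Pi G$ and the other arrays, the third term has the law of $\varepsilon\|w\|_2(\xi-\Pi\xi)$ for a standard Gaussian vector $\xi$. It is spread because $\xi$ is spread and $\|\Pi\xi\|_2\lesssim\sqrt q$. This proves the claim.

**The deformed initialization.** Work on $\Omega_q$ with $|\lambda|<R\le2$, and set
$$D=R\sqrt q,\qquad\sigma=\varepsilon DN.$$
We assume $\sigma\le\sigma_0$ for a small constant $\sigma_0$. Since $N^2\ge\sqrt n$ and $\varepsilon N\lesssim n^{-1/6}$,
$$\varepsilon D^2\le\sigma^2,\qquad D\le\sigma N,\qquad\sigma\lesssim D.$$
Induction in (4) gives
$$\|S-I\|+\|\mathcal W^\ell-\bar{\mathcal W}^\ell\|_{\rm op}\lesssim\varepsilon D,\qquad\|Z^\ell_\alpha-\bar z^\ell_\alpha\|_2\lesssim D,\qquad\|Z^\ell_\alpha-\bar z^\ell_\alpha\|_4\lesssim\sigma.\tag{14}$$
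Indeed, the last bound keeps $Z^\ell$ in the strip, so $\|Y-\bar Y\|\lesssim D$ and $\|S-I\|\lesssim R(\varepsilon\sqrt q+\varepsilon D)\lesssim\varepsilon D$. The bounds for the next layer follow from $Z^{\ell+1}-\bar Z^{\ell+1}=\Xi(S^{1/2}-I)Q_\ell$. It also follows that $|f(\lambda;0)|\lesssim\sqrt q$, so $|r_0|\le A_4D$ for a constant $A_4$.

**Displacements.** Consider the convex set
$$\mathcal D=\{\bar Ja+e:\ a\in\mathbb C^P,\ |a|\le2MA_4D,\ \|e\|_2\le\sigma\}.$$
Write $O_2$ for an error in $\ell^2$ norm. For $\Delta\in\mathcal D$ we claim that
$$w^\ell_\alpha:=z^\ell_\alpha-Z^\ell_\alpha=\varepsilon\sum_\beta a_\beta u^\ell_{\alpha\beta}+O_2(\sigma).\tag{15}$$
This is immediate for $\ell=1$. If it holds at layer $\ell$, then $\|w^\ell_\alpha\|_2\lesssim D$ and $\|w^\ell_\alpha\|_4\lesssim\sigma$, so $z^\ell_\alpha$ lies in the strip. By (14) and $\|v\odot v'\|_2\le\|v\|_4\|v'\|_4$,
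$$\phi(z^\ell_\alpha)-\phi(Z^\ell_\alpha)=\phi'(\bar z^\ell_\alpha)\odot w^\ell_\alpha+O_2(\sigma^2).$$
Insert this in (5). Replacing $\mathcal W^\ell$ by $\bar{\mathcal W}^\ell$ costs $O_2(\varepsilon D^2)$, as does replacing $\phi(z^\ell_\alpha)$ by $\bar h^\ell_\alpha$ in the last term. Dropping $e$ costs $O_2(\sigma)$. What remains is the recursion (13), so (15) holds at layer $\ell+1$.

In the backward pass,
$$\big\|(\phi'(z^\ell)-\phi'(\bar z^\ell))\odot\bar b^\ell\big\|_2\lesssim\sigma N,$$
and the changes in the weights contribute $O_2(D)$. Downward induction gives $\|g^\ell-\bar g^\ell\|_2\lesssim\sigma N$. Since also $\|h^\ell-\bar h^\ell\|_2\lesssim D$, formula (12) yields
$$\|J(\lambda;\Delta)-\bar J\|\lesssim\varepsilon\sigma N\qquad(\Delta\in\mathcal D).\tag{16}$$

**The dynamics.** Suppose $\Delta_0,\dots,\Delta_t\in\mathcal D$. For $i<t$,
$$\zeta_i=\Big(\Theta-\int_0^1J\big(\lambda;\Delta_i+\tau(\Delta_{i+1}-\Delta_i)\big)^TJ(\lambda;\Delta_i)\,d\tau\Big)\eta_ir_i.$$
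By (16), the matrix in parentheses is $O(n^{-1/6})$. Hence $|\lambda\zeta_i|\le|\eta_ir_i|/(2M)$ for large $n$. Solving (6) gives $r_{t'}=E_{t',0}r_0+\sum_{i<t'}E_{t',i+1}\lambda\zeta_i$. Stability then implies
$$\sum_{i\le t}|\eta_ir_i|\le M|r_0|+\frac12\sum_{i<t}|\eta_ir_i|,\qquad\text{so}\qquad\sum_{i\le t}|\eta_ir_i|\le2M|r_0|.\tag{17}$$
Therefore $\Delta_{t+1}=\bar Ja+e$ with $a=-\sum_{i\le t}\eta_ir_i$ and $\|e\|_2\lesssim\varepsilon\sigma ND=\sigma^2$. For small $\sigma_0$, this puts $\Delta_{t+1}$ in $\mathcal D$.

The trajectory thus stays in $\mathcal D$ for all time, and $\Phi$ is a composition of holomorphic maps. All pre-activations are in the strip and all weights are polynomially bounded, so $|\Phi|\le n^{k_0}$ for some $k_0$.

Choose $\delta$ with $2(\sqrt\delta+\delta)\le\sigma_0$. For $q_*\le q\le n^{2/3}$, the radius $R=2q_*/q$ satisfies $\sigma\le\sigma_0$. Taking $\Omega=\Omega_{q_*}$ proves part 1, since at $\lambda=1$ each $S$ is invertible and $\|\theta_t\|\lesssim n$. Cauchy's estimate also gives
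$$|\Phi_j|\le n^{k_0}\Big(\frac q{2q_*}\Big)^j\qquad\text{on }\Omega_q.\tag{18}$$

**The tails.** Apply (18) with $q=\min(2^{i+1}q_*,n^{2/3})$ for $i\ge0$. For $j\le q_*$,
$$\mathbb E\big[|\Phi_j|;\Omega_{n^{2/3}}\setminus\Omega\big]\lesssim n^{k_0}\sum_{i\ge0}2^{ij}e^{-2^iq_*}\lesssim n^{k_0}e^{-q_*}.$$

Outside $\Omega_{n^{2/3}}$ a crude bound suffices. Let $\mathfrak m$ be $n$ plus the Euclidean norm of all the Gaussian arrays. The barred quantities are real and polynomially bounded in $\mathfrak m$, and each layer has a polynomially bounded Lipschitz constant near them. So there is a constant $p$ such that, for $|\lambda|,\|\Delta\|\le\mathfrak m^{-p}$, the network (5) is holomorphic and $f,J,F$ are bounded by $\mathfrak m^p$.

For $|\lambda|\le\mathfrak m^{-4p}$, the prefactor $\lambda$ alone ensures $|\lambda\zeta_i|\le|\eta_ir_i|/(2M)$. Then (17) keeps $\|\Delta_t\|\le\mathfrak m^{-p}$ for all $t$. Hence $|\Phi_j|\le\mathfrak m^{p(4j+1)}$ always. By Cauchy–Schwarz, for $j\le\sqrt n$,
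$$\mathbb E\big[|\Phi_j|;\Omega^c_{n^{2/3}}\big]\le n^{O(j+1)}e^{-n^{2/3}/2}\lesssim e^{-q_*}.$$
This proves part 2. ∎

### B.3 Proof of Lemma 3

**Exchanging the expansions.** The schedules $\eta\Pi_t$ with $\eta$ in a complex disc share one stability constant. By Lemma 1 and (8), $c_k$ is a locally uniform limit of polynomials in $\eta$, so it is entire. The proof of Theorem 1 expands the holomorphic function $\mathbb E[\Phi(1);\Omega]$ uniformly on the disc. Cauchy's formula then gives, for each fixed $i$, the asymptotic expansion
$$\mathbb E\,[\eta^i]f_\alpha(\theta_T)\sim\sum_k\big([\eta^i]c_k\big)\,n^{-k}.\tag{19}$$
Here we removed the restriction to $\Omega$, which is allowed because $[\eta^i]f_\alpha(\theta_T)$ is polynomially bounded in $n$ and $\|\theta_0\|$.

**Counting powers.** For $s_0,\dots,s_{T-1}\in\mathbb R^P$, define
$$\theta^{(0)}=\theta_0,\qquad\theta^{(t+1)}=\theta^{(t)}+\sqrt n\,J(\theta^{(t)})s_t,\qquad H_t(s_0,\dots,s_{t-1})=\varepsilon f(\theta^{(t)}).$$
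By (12), a step adds linear combinations of $g^1_\beta x_\beta^T$ to $U$, of $n^{-1}g^{\ell+1}_\beta(h^\ell_\beta)^T$ to $\varepsilon W^\ell$, and of $h^L_\beta$ to $V$. Also $\varepsilon f=n^{-1}V^Th^L$. So each Taylor coefficient of $H_t$ at zero is a scalar of a tensor program, and converges to a constant in every $L^p$. In particular, the polynomials $a_j$ exist.

Let $\xi_t=\varepsilon(f(\theta_t)-y)$. Training corresponds to
$$s_t=-\eta\Pi_t\xi_t,\qquad\xi_t=\xi_0+H_t(s_0,\dots,s_{t-1})-H_t(0).$$
Solve these equations as formal series in $\eta$ and $\xi_0$. Each power of $\eta$ occurs in finitely many monomials. Consider a monomial of degree $i$ in $\eta$ and degree $j\ge1$ in $\xi_0$. By induction, it has $i\le tj$ if it occurs in $\xi_t$, and $i\le tj+1\le(t+1)j$ if it occurs in $s_t$.

Among $s_0,\dots,s_{T-1}$, the equality $i=Tj$ therefore holds only for $t=T-1$ and $j=1$. That term is $(-\eta)^T\hat B\xi_0$, where $\hat B$ is $B$ with $J^TJ$ in place of $\Theta$. The monomials of $\xi_T$ with $i=Tj$ are obtained by substituting this term into $H_T(0,\dots,0,s)=H_1(s)$.

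The initial residual $\xi_0/\varepsilon$ is Gaussian given the hidden layers, and converges with all moments to $\mathcal N(-y,\Sigma^{L+1})$. So a monomial of degree $j$ contributes $O(n^{(1-j)/2})$ to the left side of (19). If $i>T(2k+1)$, then $j\ge2k+2$, and the left side is $o(n^{-k})$. If $i=T(2k+1)$, it equals $n^{-k}\big((-1)^T\mathbb E\,a_{2k+1}(Br)+o(1)\big)$. Comparing with the right side proves the lemma. ∎

## C Star asymptotics

We prove Lemma 4 by deriving a layer recursion for the generating series of the star functions, and then following its large-order behavior through the layers. Throughout, $\phi=\tanh$, the input is $x_\alpha$, and all series are formal.

**The recursion.** Under $\theta_0\mapsto\theta_0+s\sqrt n\,\nabla f_\alpha$,
$$z^1(s)=z^1+s\Sigma^1_{\alpha\alpha}g^1,\qquad z^{\ell+1}(s)=\varepsilon W^\ell h^\ell(s)+s\,\frac{(h^\ell)^Th^\ell(s)}n\,g^{\ell+1}.$$
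Apply (11) to the Taylor coefficients in $s$, and drop the layer index. In the limit, $z\sim\mathcal N(0,\kappa)$ and the backward variable $b\sim\mathcal N(0,\beta)$ are independent, with $\kappa,\beta>0$. The correction term in (11) vanishes for $b$, because $\mathbb E[\phi''(z)b]=0$ in the layer above. By induction on the layer,
$$z(s)=\tilde z(s)+s\,\mathsf T\,\phi'(z)\,b.$$
Here $\mathsf T$ is a deterministic series. The series $\tilde z(s)$ has jointly Gaussian coefficients independent of $b$, and constant term $z$.

Put $\mathsf P=\mathbb E\,z\tilde z(s)$, $\mathsf Q=\mathbb E\,\tilde z(s)^2$ and $\mathsf I[w,\psi]=\mathbb E\,w(z)\psi(z(s))$. By (11) and $\phi^2=1-\phi'$, the next layer has
$$\mathsf P_+=\mathsf I[\phi,\phi],\qquad\mathsf Q_+=1-\mathsf I[1,\phi'],\qquad\mathsf T_+=\mathsf P_++\mathsf T\,\mathsf I[\phi',\phi'].\tag{20}$$
In the first layer $\mathsf P=\mathsf Q=\mathsf T=\Sigma^1_{\alpha\alpha}$. In the last layer, Gaussian integration by parts gives
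$$\sum_ja_j(e_\alpha)s^j=\mathbb E\big[(b+s\phi(z))\,\phi(z(s))\big]=s\,\mathsf T_+.$$

Given $z$, the series $z(s)$ is Gaussian with mean $(1+\mathsf m)z$ and variance $\mathsf v$, where
$$\mathsf m=\mathsf P/\kappa-1,\qquad\mathsf v=\mathsf Q-\mathsf P^2/\kappa+\beta s^2\mathsf T^2\phi'(z)^2.$$
Both have zero constant term. Hence
$$\mathsf I[w,\psi]=\sum_{j\ge0}\frac1{2^jj!}\,\mathbb E\big[w(z)\,\mathsf v^j\,\psi^{(2j)}((1+\mathsf m)z)\big].\tag{21}$$
By induction, $\mathsf P,\mathsf Q,\mathsf T$ are series in $u=s^2$. Subscripts on series now denote coefficients in $u$. We have $\mathsf T_0>0$ and
$$\mathsf v_1=\beta_0+\beta_1\,\mathrm{sech}^4z,$$
where $\beta_1>0$, and $\beta_0\ge0$ is the conditional variance of $[s]\tilde z(s)$ given $z$.

**The growth rate.** The function
$$\xi\mapsto\frac{\beta_0+\beta_1\sec^4\xi}{(\pi/2+\xi)^2},\qquad|\xi|<\pi/2,\tag{22}$$
tends to infinity at both ends, and its logarithm has positive second derivative. Let $t_*$ be its minimum, attained at $\xi_*$, and put $z_*=-i\xi_*$. Define $\Lambda$ as the largest value of $2t_*$ over the $L$ layers, and write $\Lambda_k=\Lambda^kk!$.

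Call a series $\mathsf X$ *regular* if $\langle\mathsf X\rangle:=\lim_k(-1)^k\mathsf X_k/\Lambda_k$ exists. Below, $A$ denotes a constant that may change between lines. For $c\in\{1,2,3\}$,
$$\sum_{\substack{i_1+\dots+i_r=k\\ i_1,\dots,i_r\ge c}}i_1!\cdots i_r!\le A^r\,(k-c(r-1))!.\tag{23}$$
For $r=2$ this holds because each term other than the two outermost is $O((k-c-1)!)$. The general case follows by induction. In particular, products of regular series are regular, and
$$\langle\mathsf{XY}\rangle=\mathsf X_0\langle\mathsf Y\rangle+\mathsf Y_0\langle\mathsf X\rangle.$$

**Lemma 5.** *Suppose $\mathsf P,\mathsf Q,\mathsf T$ are regular in some layer. Then the three series $\mathsf I$ in (20) are regular, and*
$$\langle\mathsf I[w,\psi]\rangle=\langle\mathsf P\rangle\,\mathbb E[w'\psi']+\tfrac12\langle\mathsf Q\rangle\,\mathbb E[w\psi'']+\mathbf 1_{\psi=\phi'}\,c_*w(z_*).$$
*Here $c_*\ge0$, and $c_*>0$ if $2t_*=\Lambda$ in this layer.*

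*Proof (Lemma 5).* Use the partial fractions
$$\phi(\zeta)=\sum_p\Big(\frac1{\zeta-p}+\frac1p\Big),\qquad\phi'(\zeta)=-\sum_p\frac1{(\zeta-p)^2},\qquad p\in i\pi(\mathbb Z+\tfrac12).$$
Conjugate poles make conjugate contributions to (21). For the upper poles, shift the integral to the line $\mathcal L=z_*+\mathbb R$, which crosses no singularity. Let $\gamma$ be the density of $\mathcal N(0,\kappa)$. Set $\nu=1$ for $\psi=\phi$ and $\nu=2$ for $\psi=\phi'$. For $k\ge1$,
$$\mathsf I_k=2\,\mathrm{Re}\sum_{\mathrm{Im}\,p>0}\int_{\mathcal L}\gamma\,w\,(\mathsf{hg})_k\,dz,$$
where
$$\mathsf h=\frac{(-1)^{\nu-1}}{((1+\mathsf m)z-p)^\nu},\qquad\mathsf t=\frac{\mathsf v}{((1+\mathsf m)z-p)^2},\qquad\mathsf g=\sum_{j\ge0}\omega_j\mathsf t^j,\qquad\omega_j=(2j+2\nu-3)!!.$$

*Uniform bounds.* Let $p_0=i\pi/2$. For $z=z_*+x$, put
$$\mu=\frac{|z-p_0|^2}{|z-p|^2}\le1,\qquad\vartheta=\Big(1+\frac{x^2}{(\pi/2+\xi_*)^2}\Big)^{-1}.$$
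Since $|\cosh z|\ge\cos\xi_*$ on $\mathcal L$, we have $|\mathsf t_1|\le t_*\mu\vartheta$. The ratio $z/(z-p)$ is uniformly bounded. Expanding in $\mathsf mz/(z-p)$ and using (23) gives $|\mathsf h_k|+|\mathsf t_k|\lesssim\mu\Lambda_k$ for $k\ge1$. More precisely,
$$\mathsf h_k=\frac{\mathsf P_k}\kappa\,z\,\partial_z\mathsf h_0+O\Big(\frac{\mu\Lambda_k}k\Big),\qquad\mathsf t_k=\frac{\mathsf Q_k-2\mathsf P_k}{(z-p)^2}+O\Big(\frac{\mu\Lambda_k}k\Big).\tag{24}$$
Write $\|X\|=\sum_{\mathrm{Im}\,p>0}\int_{\mathcal L}|\gamma wX|\,dx$. As $\mu\lesssim(1+x^2)/|p|^2$, we have $\|\mu\vartheta^i\|\lesssim(i+1)^{-1/2}$.

Split $\mathsf g_k$ according to the power $j$ of $\mathsf t$ and the number $r$ of factors other than $\mathsf t_1$. The $(j,r)$ term is
$$\omega_j\binom jr\mathsf t_1^{j-r}\sum_{\substack{i_1+\dots+i_r=k-j+r\\ i_1,\dots,i_r\ge2}}\mathsf t_{i_1}\cdots\mathsf t_{i_r}.$$
We have $\omega_j\lesssim\sqrt j\,2^jj!$. If $r=0$, then $j=k$ and the term has norm $O(\Lambda_k)$. If $r\ge1$, put $i=j+r$, so that $2\le i\le k$. Use (23), together with $2t_*\le\Lambda$, $j/(j-r+1)\le r$ and $j!\binom jr\le i!/r!$. The norm of the term is then at most
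$$\Lambda^k\,\frac{A^r}{r!}\;i!\,(k+2-i)!.\tag{25}$$
It follows that $\|\mathsf g_k\|\lesssim\Lambda_k$. By (23), the terms with $3\le i\le k-1$ total $O(\Lambda_k/k)$, and so does $\sum_{0<l<k}\mathsf h_l\mathsf g_{k-l}$. Only $i=2$ and $i=k$ survive. Up to an error of norm $O(\Lambda_k/k)$,
$$(\mathsf{hg})_k=\big(\mathsf h_k+\omega_1\mathsf h_0\mathsf t_k\big)+\mathsf h_0\sum_{0\le r\le k/2}\omega_{k-r}\binom{k-r}r\mathsf t_1^{k-2r}\mathsf t_2^r.\tag{26}$$

*The inherited part.* Use (24) and $\omega_1\mathsf h_0/(z-p)^2=\frac12\partial_z^2\mathsf h_0$. After summing over poles, the first bracket of (26) contributes
$$\frac{\mathsf P_k}\kappa\,\mathbb E[zw\psi']+\frac12(\mathsf Q_k-2\mathsf P_k)\,\mathbb E[w\psi'']+O(\Lambda_k/k).$$
Since $\mathbb E[zw\psi']=\kappa\,\mathbb E[(w\psi')']$, this gives the first two terms of the lemma.

*The new part.* Divide the last sum in (26) by $(-1)^k\Lambda_k$. By (25) we may take the limit separately for each $r$. The limit is zero if $2t_*<\Lambda$. It is also zero if $\nu=1$, because $\omega_j$ is then smaller by a factor $2j+1$. The poles $p\ne p_0$ do not contribute, since $\mu\vartheta$ is uniformly below one for them.

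In the remaining case, $\mathsf t_1(z_*)=-t_*$ and
$$\log(-\mathsf t_1(z_*+x))=\log t_*-\tfrac12cx^2+O(x^3),$$
where $c>0$ is the second derivative of the logarithm of (22) at $\xi_*$. Also
$$\omega_{k-r}\binom{k-r}r\sim\frac{2\sqrt{k/\pi}\;2^kk!}{2^rr!}.$$
Laplace's method applies, with the tails controlled by $|\mathsf t_1|\le t_*\vartheta$. Summing over $r$ and including the conjugate pole gives $c_*w(z_*)$, where
$$c_*=4\sqrt{\frac2c}\;\frac{\gamma(z_*)}{(\pi/2+\xi_*)^2}\,\exp\frac{\mathsf t_2(z_*)}{2t_*^2}.$$
Since $z_*$ and $p_0$ are imaginary, $\mathsf t_2(z_*)$ and $w(z_*)$ are real and $\gamma(z_*)>0$. Thus $c_*>0$. ∎

*Proof (Lemma 4).* The first-layer series are constant, so they are regular with $\langle\cdot\rangle=0$. By Lemma 5 and (20), the series of every layer are regular, and
$$\begin{aligned}
\langle\mathsf P_+\rangle&=\langle\mathsf P\rangle\,\mathbb E\phi'^2+\tfrac12\langle\mathsf Q\rangle\,\mathbb E\phi\phi'',\\
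\langle\mathsf Q_+\rangle&=-\tfrac12\langle\mathsf Q\rangle\,\mathbb E\phi'''-c_*,\\
\langle\mathsf T_+\rangle&=\langle\mathsf P_+\rangle+\langle\mathsf T\rangle\,\mathbb E\phi'^2+\mathsf T_0\Big(\langle\mathsf P\rangle\,\mathbb E\phi''^2+\tfrac12\langle\mathsf Q\rangle\,\mathbb E\phi'\phi'''+c_*\sec^2\xi_*\Big).
\end{aligned}$$
The function $\phi''=-2\phi\phi'$ has the sign of $-z$. Therefore
$$\mathbb E\phi\phi''<0,\qquad\mathbb E\phi'''=\frac{\mathbb E[z\phi'']}\kappa<0,\qquad\mathbb E\phi'\phi'''=\frac{\mathbb E[z\phi'\phi'']}\kappa-\mathbb E\phi''^2<0.$$
The recursion thus preserves the signs $\langle\mathsf P\rangle\ge0$, $\langle\mathsf Q\rangle\le0$ and $\langle\mathsf T\rangle\ge0$, so contributions from different layers cannot cancel.

By the choice of $\Lambda$, some layer has $c_*>0$. From that layer on, $\langle\mathsf T_+\rangle>0$. In the last layer $(\mathsf T_+)_k=a_{2k+1}(e_\alpha)$, so the lemma holds with $a_*=\langle\mathsf T_+\rangle$. ∎
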